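# Knowability by Finite Upskilling

Claude

*Autonomous unpublished manuscript*

## The One-Agent Logic Is Decidable but $\mathbf F_{\varepsilon_0}$-Hard

**Abstract.** In Liang and Wáng's logics of epistemic skills, knowability is expressed by a quantifier over the finite nonempty skill sets that an agent may acquire. We study satisfiability in the smallest such language, which has one agent, her knowledge operator and this quantifier. We show that the problem is decidable, and that it is hard for the fast-growing complexity class $\mathbf F_{\varepsilon_0}$. Consequently, no decision procedure for it can be proved to terminate in Peano arithmetic. The lower bound uses the fact that the semantics lets an agent begin with no skills. If this is forbidden, the same lower bound holds once common knowledge is added to the language.

## 1 Introduction

Dynamic epistemic logic treats a statement as knowable when some update makes it known. Quantifying over updates is costly. Arbitrary Public Announcement Logic [2] and several of its relatives are undecidable [6, 1], which has led to a search for manageable alternatives. Restricting attention to one agent is a natural first step. For public announcements, it makes the quantifier eliminable [2].

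Liang and Wáng [11] proposed an account in which updates change an agent's *epistemic skills*. Their formula $\boxplus_a\varphi$ says that $\varphi$ holds whichever finite nonempty set of skills agent $a$ acquires. They proved that model checking for the resulting logic $\mathrm L_\boxplus$ is PSPACE complete, and asked about the decidability and complexity of satisfiability in their logics. The extended version [12] gives PSPACE and EXPTIME completeness results for satisfiability without updates or quantifiers, and leaves the quantified logics open. It also lets the quantifiers range over arbitrary skill sets. We keep the semantics of [11] throughout.

We show that, for satisfiability, nothing close to these bounds survives the addition of $\boxplus_a$. The one-agent fragment of $\mathrm L_\boxplus$ is $\mathbf F_{\varepsilon_0}$-hard (Theorem 13), although it is decidable (Theorem 20). So it has a decision procedure, but none whose running time is primitive recursive, or even provably total in Peano arithmetic. The hard formulas describe an agent who initially has no skills.

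Several earlier techniques enter the proofs. Computing a fast-growing function and then its inverse, in order to detect losses, is the method of Chambart and Schnoebelen [4, 15]. It was carried to $\varepsilon_0$ for priority channel systems [8] and for a temporal logic with ordered data [5]. Our ordinal descent is controlled by a norm, in the manner of [3]. The closest decidability results use Kruskal's theorem for expanding products [7], dynamic topological logics [9] and intuitionistic modal logic [13].

The special feature here is that any two upskillings can be combined. For the lower bound, this lets us pass a whole tree of skill sets from one world to the next. For decidability, it forces us to handle configurations that are not trees.

Section 2 presents the logic and a convenient representation of its models. Section 3 proves the lower bound and then decidability. Section 4 discusses the scope of the results.

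## 2 Logics

### 2.1 Syntax and semantics

Let $\mathsf P$, $\mathsf A$ and $\mathsf S$ be countably infinite sets of atoms, agents and skills. We fix one agent $a$ and omit her name from the operators. The language $\mathcal L^1_\boxplus$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K\varphi\mid\boxplus\varphi .$$
The duals of $K$ and $\boxplus$ are written $\hat K$ and $\Diamond^+$. Let $\mathcal F$ be the set of finite nonempty subsets of $\mathsf S$, ordered by inclusion.

**Definition 1** ([11]). A *model* is a tuple $M=(W,E,C,V)$ with $W\neq\emptyset$, $E:W\times W\to\wp(\mathsf S)$, $C:\mathsf A\to\wp(\mathsf S)$ and $V:W\to\wp(\mathsf P)$. The function $E$ is symmetric, and $E(w,u)=\mathsf S$ implies $w=u$ (*positivity*). Atoms and Boolean connectives are read as usual, and:

- $M,w\models K\varphi$ iff $M,u\models\varphi$ whenever $C(a)\subseteq E(w,u)$;
- $M,w\models\boxplus\varphi$ iff, for every $S\in\mathcal F$, $\varphi$ holds at $w$ once $C(a)$ is replaced by $C(a)\cup S$.

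If $C(a)\neq\emptyset$, the agent may acquire a skill she already has, so $\boxplus\varphi$ implies $\varphi$. Hence, for an atom $p_*$, the formula
$$\mathsf{none}:=\hat Kp_*\wedge\boxplus K\neg p_*$$
can be true only if $C(a)=\emptyset$. In that case $K$ ranges over all worlds.

### 2.2 Representation by staged models

A nonempty preorder is *directed* if any two elements have an upper bound.

**Definition 2.** A *staged model* is a tuple $(T,\le,W,(R_t)_{t\in T},V)$. Here $(T,\le)$ is a directed preorder of *stages*, $W$ and $V$ are as before, each $R_t$ is a symmetric relation on $W$, and $t\le t'$ implies $R_{t'}\subseteq R_t$. We put:

- $w,t\models K\varphi$ iff $u,t\models\varphi$ whenever $wR_tu$;
- $w,t\models\boxplus\varphi$ iff $w,t'\models\varphi$ for all $t'\ge t$.

We also evaluate formulas *at the origin* of a world $w$. There $K\varphi$ holds iff $\varphi$ holds at the origin of every world, and $\boxplus\varphi$ holds iff $w,t\models\varphi$ for all $t\in T$. Atoms are always read from $V(w)$.

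A *cover* of a preorder $D$ is a monotone surjection $f:\mathcal F\to D$ such that, whenever $f(X)\le d$, some $Y\supseteq X$ has $f(Y)=d$.

**Lemma 3.** *Let $D$ be a countable directed preorder and let $X_0\subseteq\mathsf S$ be finite, possibly empty. Every monotone map from the nonempty subsets of $X_0$ to $D$ extends to a cover.*

*Proof.* Enumerate $\mathsf S$ with $X_0$ first, and choose $g:\mathsf S\setminus X_0\to D$ taking each value infinitely often. Define $f(X)$ for $X\not\subseteq X_0$ by induction on $|X|$. Let $s$ be the last element of $X$. If $g(s)$ is above $f(Y)$ for all nonempty $Y\subsetneq X$, put $f(X)=g(s)$. Otherwise let $f(X)$ be any upper bound of these values.

The map is monotone, and singletons show that it is onto. Suppose $f(X)\le d$. Choose $s$ later than all of $X\cup X_0$ with $g(s)=d$. Induction on $|Y|$ gives $f(Y\cup\{s\})=d$ for every $Y\subseteq X$. ∎

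**Proposition 4.** *A formula is satisfiable with $C(a)\ne\emptyset$ iff it holds at some world and stage of a staged model. It is satisfiable with $C(a)=\emptyset$ iff it holds at some origin of a staged model.*

*Proof.* Given a model, let $T=\{C(a)\cup S\mid S\in\mathcal F\}$, ordered by inclusion, and let $wR_Xu$ iff $X\subseteq E(w,u)$. If $C(a)\neq\emptyset$, it is itself a stage. Otherwise it plays the role of the origin.

Conversely, a staged model is a two-sorted first-order structure, and truth of a formula in it is first-order definable. By the Löwenheim–Skolem theorem we may assume that it is countable. Take a cover $f$ of $T$. As worlds take the pairs $(w,Y)$ with $Y\subseteq\mathsf S$ finite, valued as $w$, and put
$$E((w,Y),(u,Z))=\begin{cases}Y\triangle Z&\text{if }Y\ne Z\text{ and }wR_{f(Y\triangle Z)}u,\\ \emptyset&\text{otherwise.}\end{cases}$$
Symmetry and positivity hold.

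Let $X\in\mathcal F$. If $X\subseteq E((w,Y),(u,Z))$, then $wR_{f(X)}u$. If $wR_{f(X)}u$, then $X=E((w,Y),(u,Y\triangle X))$. By induction on formulas, $(w,Y)$ with skill set $X$ agrees with $(w,f(X))$. As $f$ is onto, $(w,Y)$ with the empty skill set agrees with the origin of $w$. ∎

## 3 Complexity of Satisfiability

### 3.1 The complexity measure

We follow Schmitz [14]. An ordinal below $\varepsilon_0$ is written in Cantor normal form $\omega^{e_1}+\dots+\omega^{e_l}$ with $e_1\ge\dots\ge e_l$. Let $\Omega_0=\omega$ and $\Omega_{m+1}=\omega^{\Omega_m}$. Fundamental sequences are given, for limit $\lambda$, by
$$(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1),\qquad(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)}.$$
A *Hardy computation* applies the steps $(\beta+1,x)\mapsto(\beta,x+1)$ and $(\lambda,x)\mapsto(\lambda(x),x)$. Started at $(\Omega_{m+1},m)$, it ends at $(0,F_{\varepsilon_0}(m))$.

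The class $\mathbf F_{\varepsilon_0}$ consists of the problems decidable in time $F_{\varepsilon_0}(p(m))$ for some ordinal-recursive function $p$. It is closed under complement. We use three known facts.

1. The following problem is $\mathbf F_{\varepsilon_0}$-complete: given a deterministic Minsky machine of size $m$ whose counters always sum to at most $F_{\varepsilon_0}(m)$, does it halt? [14, §2.3.2]
2. No $\mathbf F_{\varepsilon_0}$-hard problem is decidable in ordinal-recursive time [14, §5].
3. The ordinal-recursive functions, meaning those of level below $\varepsilon_0$, are the provably total recursive functions of Peano arithmetic [16, Ch. 4].

### 3.2 Satisfiability with one agent: $\mathbf F_{\varepsilon_0}$-hard

We first simulate a simple kind of machine in the logic. We then program such machines to store nested lists, and use the lists to count with ordinals.

#### 3.2.1 Tree machines

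Trees are ordered with the root least. For a set $B$ of nodes, ${\uparrow}B$ and ${\downarrow}B$ are its upward and downward closures.

**Definition 5.** A *tree machine* has finitely many states, including $q_0$ and $q_f$, and finitely many registers. A configuration consists of a state, a finite tree, and a set of nodes for each register. A read-only register $\mathsf{All}$ always holds all nodes. Initially the state is $q_0$, the tree has one node, and every register holds it.

There are finitely many transitions $(q,Z,A:=e,q')$. Such a transition may be taken in state $q$ if register $Z$ is nonempty. It performs the assignment and moves to $q'$. The expression $e$ is one of
$$\emptyset,\qquad B\cup B',\qquad B\cap B',\qquad{\downarrow}B,\qquad{\uparrow}B,\qquad\mathsf{sprout}(B).$$
The last one gives each node of $B$ a new child and returns the set of new nodes. The machine *accepts* if it can reach $q_f$.

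We replace each transition by a path of three, two of which do nothing. We may thus assume that the control graph has no loops, no parallel edges and no opposite edges.

**Definition 6** (induced formula). Treat states as atoms. Take a further atom $p_\circ$ and an atom $p_A$ for each register $A$, and put
$$\underline A:=\hat K(p_A\wedge K\neg p_\circ).$$
For $\delta=(q,Z,A:=e,q')$, write $[\delta]\psi$ for $K(q'\to\psi)$. Let $\theta_\delta$ say that $q$ implies all of the following:

- (a) $\underline Z\to\boxplus\hat Kq'$;
- (b) $\underline B\to[\delta]\underline B$, for every register $B\ne A$;
- (c) the formula for $e$ in this table.

| $e$ | formula |
|---|---|
| $\emptyset$ | $\top$ |
| $B\cup B'$ | $(\underline B\vee\underline{B'})\to[\delta]\underline A$ |
| $B\cap B'$ | $(\underline B\wedge\underline{B'})\to[\delta]\underline A$ |
| ${\downarrow}B$ | $(\underline{\mathsf{All}}\wedge\Diamond^+\underline B)\to[\delta]\underline A$ |
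| ${\uparrow}B$ | $\underline B\to\boxplus(\underline{\mathsf{All}}\to[\delta]\underline A)$ |
| $\mathsf{sprout}(B)$ | $\underline B\to[\delta]\Diamond^+(\underline A\wedge\underline{\mathsf{All}})$ |

With $\theta:=\neg q_f\wedge\bigwedge_\delta\theta_\delta$ and $\mathsf{init}:=q_0\wedge\bigwedge_A\underline A$, the *induced formula* is
$$\Phi:=\mathsf{none}\wedge K\boxplus\theta\wedge\Diamond^+\mathsf{init}.$$

A world stands for a configuration, and stages stand for nodes. Clause (a) provides a next world that the agent cannot distinguish from the present one, even with the skills of all current nodes combined.

**Lemma 7.** *A tree machine accepts iff its induced formula is unsatisfiable.*

*Proof.* Suppose $\Phi$ is satisfiable. By $\mathsf{none}$ and Proposition 4, some staged model has $\theta$ true at all worlds and stages, and $\mathsf{init}$ true somewhere. We show that each reachable configuration has a world $w$ satisfying its state, and a monotone map $f$ from its tree to $T$, such that
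$$v\in B\ \text{ implies }\ w,f(v)\models\underline B\qquad\text{for every register }B.$$
For the initial configuration this follows from $\mathsf{init}$.

Consider a step by $\delta$. Choose a stage $t$ above the finite image of $f$. Since $Z$ is nonempty, (a) gives a world $u$ satisfying $q'$ with $wR_tu$. Then $wR_{f(v)}u$ for every node $v$, so (b) and (c) establish the invariant at $u$. In the case of $\mathsf{sprout}$, extend $f$ by sending the new child of $v$ to the stage above $f(v)$ supplied by (c). Since $q_f$ is false everywhere, the machine does not accept.

Conversely, suppose it does not accept. Give distinct names to the nodes created by the last steps of distinct finite runs. The trees of all runs are then downward closed parts of one tree. Let $T$ be this tree with a greatest element added.

Take the finite runs as worlds. Each satisfies only the atom for its last state, and is joined to its one-step extensions at all stages. For each run $\rho$, register $A$, and node $v$ in $A$ at the end of $\rho$, add two more worlds:

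- a world $u$, satisfying only $p_A$, joined to $\rho$ at the stages $t\le v$;
- a world $u'$, satisfying only $p_\circ$, joined to $u$ at the stages $t\not\ge v$.

Both sets of stages are downward closed. Finally add an isolated world satisfying only $p_*$. In this staged model, $\rho,t\models\underline A$ iff $t$ is in $A$ at the end of $\rho$.

Let $\rho$ end in $q$, and let $\delta$ lead from $q$ to $q'$. By our assumption on the control graph, $\rho$ has a neighbour satisfying $q'$ exactly when $\delta$ is enabled, and its only such neighbour is $\rho\delta$. So (a)–(c) hold at every stage, by the definition of a step. The added worlds satisfy no state atom, and no run ends in $q_f$. Thus $\theta$ holds everywhere, and $\Phi$ holds at the origin of the empty run. Proposition 4 completes the proof. ∎

#### 3.2.2 Storing nested lists

**Definition 8.** The only *list of level* $0$ is the empty list $\langle\rangle$. A list of level $k+1$ is a finite list of pairs $(j,r)$, where the *index* $j$ is a positive integer and $r$ has level $k$. For lists of equal level, $s\sqsubseteq s'$ means that for every $(j,r)$ in $s$ there is $(j',r')$ in $s'$ with $j\le j'$ and $r\sqsubseteq r'$.

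A variable of level $1$ serves as a *counter*. Its value is its largest index, or $0$ if it is empty, so $\sqsubseteq$ compares counters by value. We store a number $j\ge1$ as $\langle(j,\langle\rangle)\rangle$.

A *program* is a finite nondeterministic control graph over variables of fixed levels, all initially empty. It accepts if it can reach its final location. Its commands are as follows, where $i$ is a counter. A command with no admissible choice blocks.

| command | effect |
|---|---|
| $y:=s$; test $s\sqsubseteq x$ | assignment and test, for a fixed list $s$ |
| $y:\sqsubseteq x,x'$ | set $y$ to any $z$ with $z\sqsubseteq x$ and $z\sqsubseteq x'$ |
| $(i,y):\in x$ | set $(i,y)$ to any $(j,z)$ with $\langle(j,z)\rangle\sqsubseteq x$ |
| $y\mathrel{+}=(i,x)$ | append to $y$ any $(j,z)$ with $1\le j\le i$ and $z\sqsubseteq x$; here $y$ and $i$ are distinct variables |
| $i:\le i+1$; $i:\le i-1$ | set $i$ to any natural number within the bound |

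**Lemma 9.** *From a program one can construct a tree machine that accepts iff the program does. With levels and indices in unary, the construction takes polynomial time.*

*Proof.* One register keeps the root. For each level $k\ge1$ there are registers $L_k,L'_k$, emptied at the start.

A list of level $k$ is *drawn at* a node $v$ as follows. For each of its pairs $(j,r)$, a separate path of $2j$ nodes starts at a child of $v$. We call it a $k$-*path*. Its nodes belong alternately to $L_k$ and $L'_k$, and $r$ is drawn at its last node. Each variable is drawn at its own child of the root, its *base*, which is kept in a register. There are no other nodes above a base.

The *spelling* of a list of level $k$ is the letter $\mathsf{open}_k$ followed, for each pair $(j,r)$, by
$$\mathsf{pair}_k\ \ \mathsf{tick}_k^{\,j}\ \ (\text{the spelling of }r)\ \ \mathsf{close}_k .$$
The spellings of level $k$ are recognized by an automaton with $O(k+1)$ states. We describe two devices that process a spelling letter by letter.

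A *writer* has private registers $P_k$. To draw a list of level $l$, it starts with a base in $P_{l+1}$. On $\mathsf{pair}_k$ it sets $P_k:=P_{k+1}$. On $\mathsf{tick}_k$ it executes
$$P_k:=\mathsf{sprout}(P_k);\quad L_k:=L_k\cup P_k;\quad P_k:=\mathsf{sprout}(P_k);\quad L'_k:=L'_k\cup P_k.$$
It ignores the other letters. This appends the spelled list to the one drawn at the base.

A *reader* has private registers $I_k,J_k$ and acts as follows:
$$\begin{array}{ll}
\mathsf{open}_k:\ J_k:=\mathsf{All},&\mathsf{tick}_k:\ I_k:=L'_k\cap{\uparrow}(L_k\cap{\uparrow}I_k),\\
\mathsf{pair}_k:\ I_k:=\mathsf{All},\qquad&\mathsf{close}_k:\ J_k:=J_k\cap{\downarrow}(I_k\cap J_{k-1}).
\end{array}$$
Consider the subtree of a variable $x$ that is not being extended. Writing elsewhere does not affect the reader's registers within this subtree. Let $\ell(v)$ be the value of $x$ if $v$ is the base, and let $\ell(v)=r$ if $v$ is on the path of a pair $(j,r)$. We claim that, after reading a list $z$ of level $k$,
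$$v\in J_k\iff z\sqsubseteq\ell(v),\qquad\text{whenever }\ell(v)\text{ has level }k.$$

This is clear for $k=0$. For $k\ge1$, consider a pair $(j,r)$ of $z$. A branch meets at most one $k$-path. So after $j$ ticks, $I_k$ consists of the $j$-th and later $L'_k$-nodes of each $k$-path. Reading $r$ changes neither $I_k$ nor $J_k$. By induction, $I_k\cap J_{k-1}$ then meets exactly the paths of those pairs $(j',r')$ with $j\le j'$ and $r\sqsubseteq r'$. The $k$-paths above $v$ are those of the pairs in $\ell(v)$. Hence $\mathsf{close}_k$ retains $v$ exactly when $\ell(v)$ has such a pair. This proves the claim.

We can therefore test $z\sqsubseteq x$ by intersecting $J_k$ with the base of $x$.

To execute a command, the finite control guesses the chosen $z$ and $j$ letter by letter, and feeds the readers and writers in lockstep:

- For $y:\sqsubseteq x,x'$, two readers and one writer receive $z$.
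- For $(i,y):\in x$, a reader receives $\langle(j,z)\rangle$, while two writers receive $j$ and $z$.
- For $y\mathrel{+}=(i,x)$, two readers receive $j$ and $z$, while a writer receives $\langle(j,z)\rangle$ at the existing base of $y$.
- For the counter commands, the reader's and the writer's numbers of ticks differ by one. The cases in which one of the numbers is $0$ are handled by constant tests and assignments.

Constant tests and assignments use fixed spellings. Except when appending, a writer uses a fresh base, which replaces the old base after the tests have succeeded. ∎

#### 3.2.3 Counting with ordinals

The relation $\sqsubseteq$ allows entries of a list to be duplicated, or moved to smaller indices. The following ordinal value is not increased by either change.

**Definition 10.** Put $|\langle\rangle|=0$. For a nonempty list $s$ with largest index $l$, put
$$e_i(s)=\max\{|r| : (j,r)\text{ is in }s,\ j\ge i\}\quad(1\le i\le l),\qquad |s|=\omega^{e_1(s)}+\dots+\omega^{e_l(s)}.$$
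Let $O_0(n)=\{0\}$. Let $O_{k+1}(n)$ consist of the ordinals with at most $n$ summands, all of whose exponents are in $O_k(n)$. For $\alpha=\omega^{e_1}+\dots+\omega^{e_l}$ in some $O_k(n)$, its *code* of level $k$ is $\bar\alpha=\langle(1,\bar e_1),\dots,(l,\bar e_l)\rangle$.

The sum defining $|s|$ is in Cantor normal form, and $|\bar\alpha|=\alpha$. By induction on the level, $s\sqsubseteq s'$ implies $|s|\le|s'|$. The sets $O_k(n)$ are finite, contain $0$, and increase with $n$.

Algorithm 1 uses a global counter $n$. All other variables are local, and arguments are only read. A `repeat` runs any finite number of times, possibly zero. The procedures $\mathrm{Less}_0$ and $\mathrm{Next}_0$ block. Calls are expanded in place, and the result $y$ is copied to the caller by the command $:\sqsubseteq$. This copy may be exact, and a smaller copy preserves every upper bound below.

**Algorithm 1.** Procedures returning a list $y$ of level $k$.

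```
Any_k         y := ⟨⟩
              if k ≥ 1: repeat { t := Any_{k-1};  y += (n,t) }

Cut_k(x,p)    y := ⟨⟩
              repeat { (i,r) :∈ x;  i :⊑ i,p;  y += (i,r) }

Less_k(x)     (p,r) :∈ x;  p :≤ p-1;  y := Cut_k(x,p)
              repeat { t := Less_{k-1}(r);  y += (n,t) }

Next_k(x)  1. either { t := ⟨⟩ }
              or     { (i,r) :∈ x;  n :⊑ n,i;  t := Next_{k-1}(r) }
           2. either { p := 0 }
              or     { (p,r) :∈ x;  optionally r := Less_{k-1}(r);  t :⊑ t,r }
           3. y := Cut_k(x,p);  p :≤ p+1;  y += (p,t)
```

Only $\mathrm{Next}$ can change $n$, and it cannot increase it. Each clause of the next lemma has two parts. The first bounds all executions, and the second says that the intended execution exists.

**Lemma 11.**

1. *If $z\sqsubseteq y$ for an output $y$ of $\mathrm{Any}_k$, then $|z|\in O_k(n)$. Every $\bar\beta$ with $\beta\in O_k(n)$ is a possible output.*
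2. *Every output $y$ of $\mathrm{Less}_k(x)$ has $|y|<|x|$. If $x=\bar\alpha$, then every $\bar\beta$ with $\beta<\alpha$ and $\beta\in O_k(n)$ is a possible output.*
3. *If $\mathrm{Next}_k(x)$ returns $y$ and leaves the value $n'$ in $n$, then no $\xi\in O_k(n')$ satisfies $|x|<\xi<|y|$. If $\beta<\alpha$ are consecutive in $O_k(n)$, then $\mathrm{Next}_k(\bar\beta)$ can return $\bar\alpha$ without changing $n$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $e_i$ for $e_i(x)$. An output of $\mathrm{Cut}_k(x,p)$ is $\sqsubseteq x$, and its pairs have indices at most $p$. If $x$ is a code, its first $p$ pairs form a possible output.

(1) All indices in $y$, at every depth, are at most $n$. The same then holds for $z$, so $|z|\in O_k(n)$. A code can be produced pair by pair.

(2) Let $j$ be the index chosen by the first command, so that $|r|\le e_j$. The pairs from $\mathrm{Cut}$ have indices below $j$, and every other entry has value below $e_j$. So, where these are defined, $e_i(y)\le e_i$ for $i<j$, and $e_j(y)<e_j$. Hence $|y|<|x|$.

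To obtain $\bar\beta$, let $j$ be the first position at which the exponent of $\beta$ is smaller than that of $\alpha$, or is absent. Choose $(j,\bar e_j)$ and copy the first $j-1$ pairs. The remaining exponents of $\beta$ are below $e_j$ and lie in $O_{k-1}(n)$, so the loop can append them.

(3) Let $p$ and $t$ have their values after step 2. Put $\tau=|t|$ and $\gamma=\omega^{e_1}+\dots+\omega^{e_p}$. If $p>0$, then $\tau\le e_p$. It follows that $|y|\le\gamma+\omega^\tau$.

Suppose that $\xi\in O_k(n')$, with exponents $d_1,\dots,d_l$, satisfies $|x|<\xi<|y|$. Then $\gamma<\xi<\gamma+\omega^\tau$. So $\tau>0$, $d_i=e_i$ for $i\le p$, and $d_i<\tau$ for $i>p$.

As $\tau>0$, step 1 took its second branch. Let $(j,r)$ be the pair chosen there. Then $l\le n'\le j$, and $|x|$ has at least $j$ summands. Since $\xi>|x|$, some $i\le l$ has $d_i>e_i$, and necessarily $i>p$. Therefore
$$|r|\le e_j\le e_i<d_i<\tau .$$
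Now $d_i\in O_{k-1}(n')$, and $\tau$ is at most the value returned by $\mathrm{Next}_{k-1}(r)$. This contradicts the induction hypothesis.

For the second part, let $x=\bar\beta$, where $\beta$ has $l$ summands. If $l<n$, then $\alpha=\beta+1$, and we choose $t=\langle\rangle$ and $p=l$.

Let $l=n$. Some exponent of $\alpha$ exceeds $e_n$, so $e_n$ has a successor $\tau$ in $O_{k-1}(n)$. Step 1, with the pair $(n,\bar e_n)$, can produce $\bar\tau$ without changing $n$. Let $p<n$ be the number of exponents of $\beta$ that exceed $e_n$. If $p>0$, then $\tau\le e_p$, so by (2) step 2 can choose $(p,\bar e_p)$ and keep $t=\bar\tau$. Step 3 can then return the code of $\gamma+\omega^\tau$. This ordinal is in $O_k(n)$ and exceeds $\beta$. By the first part, it is $\alpha$. ∎

Fix $m$ and let $h=m+3$, so that $\Omega_{m+1}\in O_h(1)$. For $0<\alpha<\varepsilon_0$, let $\mathrm{pd}_n(\alpha)$ be the largest member of $O_h(n)$ below $\alpha$. Define
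$$G(0,n)=n,\qquad G(\alpha,n)=G(\mathrm{pd}_n(\alpha),n+1),\qquad b=G(\Omega_{m+1},2m+2).$$

**Lemma 12.** *We have $G(\alpha,n)\ge n$, the function $G$ is monotone in both arguments, and $b\ge F_{\varepsilon_0}(m)$.*

*Proof.* The first claim follows by induction on $\alpha$. If $0<\alpha\le\alpha'$ and $n\le n'$, then $\mathrm{pd}_n(\alpha)\le\mathrm{pd}_{n'}(\alpha')$. Together with the first claim, this gives monotonicity by induction on $\alpha'$.

Let $\mathrm{wd}(\alpha)$ be the largest number of summands in $\alpha$ or, hereditarily, in one of its exponents. An ordinal $\alpha\le\Omega_{m+1}$ with $\mathrm{wd}(\alpha)\le n$ lies in $O_h(n)$. Multiplication by $\omega$ on the left adds $1$ to the finite exponents and keeps the others. So $\mathrm{wd}(\omega\beta+j)\le\mathrm{wd}(\beta)+j$ for $j\ge1$.

Suppose $\beta<\alpha\le\Omega_{m+1}$, $j\ge1$ and $\mathrm{wd}(\beta)+j\le n$. Since $\omega\Omega_{m+1}=\Omega_{m+1}$, the ordinals $\omega\beta+j,\dots,\omega\beta$ all lie in $O_h(n)$, and they are below $\omega\alpha$. Descending through them, we get by monotonicity
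$$G(\omega\alpha,n)\ge G(\omega\beta,n+j+1).\tag{$*$}$$

Let $(\alpha_i,x_i)_{i\le l}$ be the Hardy computation from $(\Omega_{m+1},m)$. Then $x_i\le m+i$ and $\mathrm{wd}(\alpha_{i+1})\le\mathrm{wd}(\alpha_i)+m+i$. Put $n_0=2m+2$ and $n_{i+1}=n_i+m+i+2$. By induction,
$$n_i\ge\mathrm{wd}(\alpha_i)+2(m+i)+1.$$
So $(*)$ applies with $j=m+i+1$, and gives $G(\omega\alpha_i,n_i)\ge G(\omega\alpha_{i+1},n_{i+1})$. Hence $b\ge n_l\ge m+l\ge x_l=F_{\varepsilon_0}(m)$. ∎

#### 3.2.4 The reduction

Take a Minsky machine of size $m$. Its instructions on a counter $c$ are simulated with $n$ as a budget:

- an increment becomes $n:\le n-1;\ c:\le c+1$;
- a decrement becomes $c:\le c-1;\ n:\le n+1$;
- the zero branch of a test becomes $c:=0$.

The branch of a test is guessed. No simulated instruction increases the sum of $n$ and the counters. A wrong zero guess, or any choice below the largest permitted value, decreases it.

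**Algorithm 2.** The main program, with $x$ of level $h$ and $s$ the code of $\Omega_{m+1}$.

```
1. x := s;  n := 2m+2
2. repeat { y := Less_h(x);  y' := Any_h;  x :⊑ y,y';  n :≤ n+1 }
3. x := ⟨⟩;  simulate the Minsky machine until it halts;
   for each of its counters c:  repeat { c :≤ c-1;  n :≤ n+1 }
4. repeat { n :≤ n-1;  x := Next_h(x) }
5. test s ⊑ x;  test 2m+2 ⊑ n;  accept
```

**Theorem 13.** *The satisfiability problem for $\mathcal L^1_\boxplus$, over the models of Definition 1, is $\mathbf F_{\varepsilon_0}$-hard.*

*Proof.* Let the machine be as in fact 1 of Section 3.1. We show that it halts iff Algorithm 2 accepts.

First, no round of line 2 or line 4 increases $G(|x|,n)$. Let a round lead from the values $(\alpha,n)$ to $(\alpha',n')$.

- In line 2, Lemma 11(1, 2) gives $\alpha'\le\mathrm{pd}_n(\alpha)$, and $n'\le n+1$. So $G(\alpha',n')\le G(\alpha,n)$.
- In line 4 we have $n'<n$, which settles the case $\alpha'=0$. Otherwise Lemma 11(3) gives $\mathrm{pd}_{n'}(\alpha')\le\alpha$. So $G(\alpha',n')=G(\mathrm{pd}_{n'}(\alpha'),n'+1)\le G(\alpha,n)$.

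Consider an accepting execution. On entering line 3, we have $n\le G(|x|,n)\le b$. The tests in line 5 imply $G(|x|,n)\ge b$ at the end. So on leaving line 3, we have $n=G(0,n)\ge b$. The sum of $n$ and the counters therefore did not decrease at any simulated instruction. The simulation was exact, and the machine halts.

Conversely, suppose the machine halts. By Lemma 11(1, 2), line 2 can follow the recursion for $G$ on codes, from $(\Omega_{m+1},2m+2)$ to $(0,b)$. At every pair $(\alpha,n)$ on the way, $\alpha\in O_h(n)$. So for $\alpha>0$, the ordinals $\mathrm{pd}_n(\alpha)$ and $\alpha$ are consecutive in $O_h(n)$. By Lemma 12 the budget $b$ suffices for an exact simulation, after which line 3 can restore $n=b$. By Lemma 11(3), line 4 can retrace line 2 backwards. The tests then succeed.

The expanded program has size polynomial in $m$. Lemmas 9 and 7 turn it into a formula that is unsatisfiable iff the machine halts. Since $\mathbf F_{\varepsilon_0}$ is closed under complement, the theorem follows. ∎

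**Corollary 14.** *No algorithm that decides satisfiability for $\mathcal L^1_\boxplus$ can be proved in Peano arithmetic to halt on all inputs.*

*Proof.* The running time of such an algorithm would be provably total. This contradicts Theorem 13 and facts 2 and 3 of Section 3.1. ∎

**Remark 1.** The empty skill set is used only to make $\theta$ hold at every world visited in Lemma 7. Common knowledge does this too, where $C_{\{a\}}\psi$ means that $K^j\psi$ holds for all $j\ge1$. Replace $\Phi$ by
$$\boxplus\theta\wedge C_{\{a\}}\boxplus\theta\wedge\Diamond^+\mathsf{init}.$$
The first half of Lemma 7 still applies, because an edge present after upskilling was present before. For the second half, use the model of Proposition 4 with a skill set that the cover sends to the root of $T$. There $\boxplus\theta$ holds at every world. So, with common knowledge, the lower bound holds even over models in which $C(a)\neq\emptyset$.

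### 3.3 Satisfiability with one agent: decidable

We show that both satisfiability and unsatisfiability are recursively enumerable.

#### 3.3.1 Certificates

Fix a formula $\varphi$. A *type* is a set of subformulas of $\varphi$ that respects the Boolean connectives. In a staged model, let $\mathrm{tp}(w,t)$ be the type of $(w,t)$, and let $\Gamma(w)=\{\mathrm{tp}(w,t)\mid t\in T\}$. The *spectrum* of the model is $\{\Gamma(w)\mid w\in W\}$.

There are finitely many candidate spectra. From a spectrum one can read off whether $\varphi$ holds at some stage. One can also compute, by induction on subformulas, whether it holds at some origin. By Proposition 4, it suffices to decide which candidates are spectra of staged models.

Being a staged model with a given spectrum is expressed by a first-order sentence. So the candidates that are *not* spectra can be enumerated, uniformly in $\varphi$. We give finite certificates for the others.

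Write $\tau\sim\tau'$ if $K\psi\in\tau$ implies $\psi\in\tau'$, and $K\psi\in\tau'$ implies $\psi\in\tau$.

**Definition 15.** A *certificate* is a finite nonempty set $\mathcal D$ of finite directed preorders, each element $x$ carrying a type $\tau(x)$, such that for all $x\in D\in\mathcal D$:

- (C1) All types in $D$ contain the same atoms. A subformula $\boxplus\psi$ is in $\tau(x)$ iff $\psi\in\tau(y)$ for all $y\ge x$.
- (C2) If a subformula $K\psi$ is not in $\tau(x)$, there are $D'\in\mathcal D$, a monotone map $g:{\downarrow}x\to D'$ and an element $y\ge g(x)$ such that $\psi\notin\tau(y)$, $\tau(x)\sim\tau(y)$, and $\tau(z)\sim\tau(g(z))$ for all $z\le x$.

Its spectrum is $\{\tau[D]\mid D\in\mathcal D\}$.

**Lemma 16.** *The spectrum of a certificate is the spectrum of a staged model.*

*Proof.* Let $T=\mathcal F$. The worlds are the pairs $(D,f)$ with $D\in\mathcal D$ and $f$ a cover of $D$, valued by the atoms of $D$. Put
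$$(D,f)\,R_X\,(D',f')\iff\tau(f(Y))\sim\tau(f'(Y))\text{ for all nonempty }Y\subseteq X.$$
We show by induction on subformulas that $\mathrm{tp}((D,f),X)=\tau(f(X))$. The case of $\boxplus$ follows from (C1). If $K\psi\in\tau(f(X))$, the definition of $R_X$ applies. Otherwise apply (C2) to $x=f(X)$. Put $f'(X)=y$, and $f'(Y)=g(f(Y))$ for nonempty $Y\subsetneq X$. This monotone map extends to a cover by Lemma 3, and $(D',f')$ is an $R_X$-neighbour refuting $\psi$.

Every $D$ has a cover and covers are onto, so the spectra agree. ∎

#### 3.3.2 Histories

For the converse, fix a staged model. Give each pair $(w,t)$ the *label* $\lambda_w(t)=(\mathrm{tp}(w,t),\Gamma(w))$. There are finitely many labels.

A *diagram* is a finite nonempty labelled preorder. It is *strict* if it is a partial order. Its *clusters* are the classes of the relation $x\le y\le x$. We write $P\to Q$, and say that $P$ *maps to* $Q$, if there is a monotone label-preserving map from $P$ to $Q$. A diagram is *realized* if it maps to $(T,\lambda_w)$ for some $w$. It is *good* if every strict diagram that maps to it is realized.

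A diagram is a *history* if some of its clusters can be *marked* so that the marked clusters form a chain, and each unmarked cluster has at most one immediate predecessor. Marked clusters allow for the combination of upskillings. Nonempty downward closed parts of histories are histories. A history also remains one when we add a greatest element, an isolated element, or a maximal element with a single immediate predecessor.

For a diagram $P$, let $P^n$ be the strict diagram on $P\times\{1,\dots,n\}$ that replaces each cluster by a chain listing its elements $n$ times in succession. Copies of distinct clusters are ordered as those clusters are. Thus
$$x\le y\text{ and }i<j\quad\text{imply}\quad(x,i)\le(y,j).\tag{$\dagger$}$$
If $P$ is a history, so is $P^n$.

We have $P^n\to P$. Conversely, suppose a strict diagram of size $n$ maps to $P$. List it along a linear extension, and send its $i$-th element to the $i$-th copy of its image. By $(\dagger)$, this maps it to $P^n$. So $P$ is good iff every $P^n$ is realized, whatever order is used for listing the clusters.

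For a strict history $P$ with a chosen marking, let $U(P)$ be the forest of its nonempty strictly increasing sequences, ordered by prefix. Each sequence carries the label and mark of its last element. We write $\to_*$ for maps that also preserve being marked and being unmarked.

The next lemma is what makes Kruskal's theorem applicable to histories.

**Lemma 17.** *For marked strict histories $P$ and $Q$, if $U(P)\to_*Q$, then $P\to Q$.*

*Proof.* Let $I(x)$ be the nonempty set of images of sequences ending in $x$. If $x<y$, every member of $I(x)$ is below some member of $I(y)$.

We choose $g(x)\in I(x)$ from the bottom up. If $x$ is marked, then $I(x)$ is a chain, and we take its greatest element. If $x$ is unmarked and has an immediate predecessor $x'$, we take an element above $g(x')$. Otherwise we take any element. Then $g$ preserves labels and every covering pair. ∎

**Lemma 18.** *There is a finite set of good histories such that every realized strict history maps to one of them.*

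*Proof.* By Kruskal's theorem [10], finite forests over a finite set of labels are well-quasi-ordered by embedding, and hence by $\to_*$. So the forests $U(P)$, for $P$ an unrealized marked strict history, have a finite basis $\mathcal B$. By Lemma 17 and $U(Q)\to_*Q$, a marked strict history $Q$ is realized iff no $B\in\mathcal B$ has $B\to_*Q$.

Let $P$ be a realized marked strict history. Let $\sigma(x)$ be the set of principal subtrees $B'$ of members of $\mathcal B$ with $B'\to_*{\uparrow}x$. The map $\sigma$ is antitone. Form a preorder $\tilde P$ from $P$ by adding $x\le y$ whenever $\sigma(x)=\sigma(y)$ and

- $x$ is unmarked and $y$ is its immediate predecessor, or
- $x$ and $y$ are both marked,

and closing under transitivity. Then $P\to\tilde P$, and $\sigma$ is still antitone. The order of $\tilde P$ is generated by the added pairs and the covering pairs of $P$. Each added pair lies within a cluster.

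*$\tilde P$ is a history.* Mark the clusters that contain a marked element. They form a chain. Any other cluster is connected by edges between unmarked elements and their immediate predecessors. So exactly one of its elements has no immediate predecessor inside it. At most one generating pair therefore enters the cluster from outside.

*$\tilde P$ is good.* We claim that a principal subtree with a $\to_*$-map into the part of $\tilde P$ above $x$ belongs to $\sigma(x)$. Let its root go to $x'$. By induction on height, its immediate subtrees belong to $\sigma(x')$. So it belongs to $\sigma(x')\subseteq\sigma(x)$, as claimed.

Hence $B\to_*\tilde P$ would imply $B\to_*P$, which is false for $B\in\mathcal B$. List each marked cluster starting with a marked element. Then $\tilde P^n$, with the inherited marks, is a marked strict history, and $\tilde P^n\to_*\tilde P$. So every $\tilde P^n$ is realized.

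*$\tilde P$ has bounded height.* Along a generating path on which $\sigma$ is constant, every change of cluster enters a marked element. Marked elements with the same $\sigma$ share a cluster, so there is at most one such change. A chain of clusters thus has length at most $2(c+1)$, where $c$ is the number of nodes in $\mathcal B$.

*$\tilde P$ retracts onto a history of bounded size.* In each cluster keep one element per label. Arrange the clusters in a forest, in which marked clusters are roots and the parent of an unmarked cluster is its immediate predecessor. Annotate each cluster with its labels, its mark, and the set of marked clusters at or above it. The marked clusters form a chain, so the number of possible annotations is bounded.

The annotated forest determines the order. A cluster is below another iff it is an ancestor of it, or the root of the latter is marked and lies above it. Therefore, folding one of two isomorphic sibling subtrees, or isomorphic trees, onto the other is a retraction onto a smaller history. When no folding is possible, the size is bounded in terms of the height and the number of annotations.

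The resulting history $H$ satisfies $P\to H\to\tilde P$, so it is good. Its size is bounded independently of $P$, which proves the lemma. ∎

**Lemma 19.** *The spectrum of a staged model is the spectrum of a certificate.*

*Proof.* By Lemma 18 there is a finite set $\mathcal D$ of diagrams such that:

- every realized strict history maps to a member of $\mathcal D$;
- for each $D\in\mathcal D$ there is a good history $H$ with $D\to H\to D$.

Choose $\mathcal D$ of least total size. A map between distinct members would let us delete one of them. A non-surjective map $D\to D$ would let us replace $D$ by its image. So every map between members is an automorphism.

Fix $D\in\mathcal D$, a corresponding $H$, and a map $\iota:D\to H$. Let $n$ exceed the number of functions from $H$ to any member of $\mathcal D$. We use the following observation.

$(\ddagger)$ If $H'\subseteq H$ is downward closed, $D'\in\mathcal D$, and $g:(H')^n\to D'$ is monotone, then $g(\cdot,i)$ is monotone on $H'$ for some $i$.

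Indeed, $g(\cdot,i)=g(\cdot,j)$ for some $i<j$, and $(\dagger)$ applies.

The diagram $D$ is good. Taken as an antichain, its elements are therefore realized at one world, so they share their atoms and their component $\Gamma$. Each pair $x\le y$, taken as a two-element chain, is also realized. So $\boxplus\psi\in\tau(x)$ implies $\boxplus\psi,\psi\in\tau(y)$. The same holds in $H$.

Realize $H^n$ at a world $w$. We can extend it to a realized strict history by adding any one of the following elements:

1. a greatest element, since $T$ is directed;
2. an isolated element of any type in $\Gamma$;
3. given $x\in D$ and a subformula $\boxplus\psi\notin\tau(x)$, an element refuting $\psi$, placed immediately above the chain that replaces the cluster of $\iota(x)$.

The third is possible because all elements of that cluster lack $\boxplus\psi$.

In each case the extension maps to some $D'\in\mathcal D$. By $(\ddagger)$ we obtain $D\to H\to D'$, which must be an automorphism of $D$. Pull the image of the new element back along this automorphism. The three cases show, respectively, that $D$ is directed, that $\tau[D]=\Gamma$, and that the remaining half of (C1) holds. Every $\Gamma(u)$ occurs for some member of $\mathcal D$, because one-element diagrams are histories.

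For (C2), let $K\psi\notin\tau(x)$ and $H'={\downarrow}\iota(x)$. Add to $(H')^n$ a greatest element $x^+$ labelled as $x$. This strict history maps to $H$, so it is realized at some $w$ by a map $\pi$. Choose $u$ with $wR_{\pi(x^+)}u$ and $u,\pi(x^+)\not\models\psi$. Then $wR_{\pi(z)}u$ for every element $z$.

Relabel each $z$ by $\lambda_u(\pi(z))$. Its old and new types are related by $\sim$. The relabelled history is realized at $u$, so it has a map $g'$ to some $D'\in\mathcal D$. Take $i$ from $(\ddagger)$, and put $g(z)=g'(\iota(z),i)$ and $y=g'(x^+)$. These satisfy (C2). ∎

Certificates can be enumerated and checked. By Lemmas 16 and 19, the spectra of staged models can therefore be enumerated, uniformly in $\varphi$. So can the other candidates, as noted in Section 3.3.1. Running the two enumerations together gives the following result.

**Theorem 20.** *The satisfiability problem for $\mathcal L^1_\boxplus$, over the models of Definition 1, is decidable.*

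## 4 Discussion

For one agent, with knowledge and arbitrary finite upskilling as the only modalities, the situation is as follows:

- Model checking is in PSPACE [11].
- Satisfiability is decidable.
- Satisfiability is $\mathbf F_{\varepsilon_0}$-hard, and Peano arithmetic proves the termination of no decision procedure for it.

The lower bound applies to every language of [11] that contains $\boxplus$. It needs no group knowledge, no names for skills and no second agent. Our decidability proof concerns $\mathcal L^1_\boxplus$ only, and does not cover the extension by common knowledge in Remark 1.

The reduction relies on two features of the semantics. The first is the empty skill set, for which common knowledge can be substituted. The second is that upskilling is finite, so that two distinct worlds may remain indistinguishable after any given acquisition. Under the semantics of [12], the agent may acquire all of $\mathsf S$. Positivity then removes every edge between distinct worlds, and clause (a) of the induced formula cannot be satisfied in the intended way. We make no claim about that variant.

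The decision procedure comes with no explicit time bound, so we have not proved completeness for $\mathbf F_{\varepsilon_0}$. Whether the problem lies in this class remains open.
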